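# DECOMPOSING THE SIGNATURE OF A BIPARTITE GRAPH INTO FEW GREEDY BASES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sharifov proved that a bipartite graph with color classes of equal size has a perfect matching exactly when its signature, an integer vector determined by the degrees, is a base of the extended polymatroid of the cut function. We ask how many greedy bases are then needed to write the signature as a convex combination. For a graph with $n$ nodes, Carathéodory's theorem gives the bound $n$. We show that the worst case is $\Theta(\log n)$. The upper bound holds for every simple graph with $m\ge2$ edges: each integer base of its cut function is exactly a convex combination of at most $6\lceil\log_2 m\rceil+6$ greedy bases, which can be found in polynomial time. With integer edge capacities, $(n-1)/2$ greedy bases may be needed. For signatures we also give bounds that do not depend on $n$.

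**Keywords.** Bipartite graph, perfect matching, extended polymatroid, graphic zonotope, Carathéodory's theorem.

**Mathematics Subject Classification.** 05C70, 05C85, 52B40.

## 1. INTRODUCTION

Sharifov [10] characterized the bipartite graphs that have a perfect matching by the membership of one vector in a base polytope. The usual proof of such a membership, as in Cunningham's work on submodular minimization [2], is a list of linear orders whose greedy bases contain the vector in their convex hull. Here we determine, up to a constant factor, how long this list has to be in the worst case.

We first fix the notation. Unless stated otherwise, $G=(W,E)$ is a simple graph with $n$ nodes, $m$ edges, degrees $d_w$ and maximum degree $\Delta$. The set of edges with exactly one end in $S\subseteq W$ is $\delta(S)$. We write $x(S)=\sum_{w\in S}x_w$ and $t^+=\max\{t,0\}$, and all logarithms are binary. The submodular function denoted by $f^*-f$ in [10] is the cut function $|\delta(S)|$. The *bases* of its extended polymatroid form the polytope
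$$B(G)=\{x\in\mathbb R^W:\ x(W)=0,\ x(S)\le|\delta(S)|\text{ for all }S\subseteq W\},$$
known as the graphic zonotope of $G$. For a linear order $\pi$ of $W$, the greedy algorithm of Edmonds [3] gives the base $x^\pi$, where $x^\pi_w$ is the number of neighbors after $w$ minus the number of neighbors before $w$. These *greedy bases* are the vertices of $B(G)$. For $x\in B(G)$, let $\kappa(x)$ be the least number of greedy bases whose convex hull contains $x$.

Suppose that $G$ is bipartite with classes $U$ and $V$, where $|U|=|V|$. Its *signature* $\sigma$ is given by
$$\sigma_u=1-d_u\quad(u\in U),\qquad \sigma_v=d_v-1\quad(v\in V).$$
By [10, Thm. 2.2], $G$ has a perfect matching if and only if $\sigma\in B(G)$. Our question is how large $\kappa(\sigma)$ can be.

Carathéodory's theorem gives $\kappa(x)\le n$. If $G$ is connected, then $B(G)$ has dimension $n-1$, so equality holds for almost every base. Hall's condition also needs linearly many greedy bases. It says that the all-ones vector is a base of the neighborhood function $A\mapsto|N(A)|$ on $U$, and for $K_{d,d}$ each greedy base of this function has only one nonzero entry.

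The exact decomposition results known to us use up to $n$ vertices; see Hoeksma, Manthey and Uetz [5] for the permutahedron and the single machine scheduling polytope. Much shorter approximate decompositions are known. Mirrokni *et al.* [8] obtained geometric convergence for points far from the boundary of a polytope. Closest to our work, Artstein-Avidan, Falah and Slomka [1, Cor. 1.3 and Prop. 6.1] proved that every point of a zonotope is the midpoint of a vertex and another point of the zonotope. Iterating this gives an infinite series of vertices with coefficients $1/2,1/4,\dots$. Our task is to end such a series after few terms with no error. A related problem is to certify a flow by few cut values. Lee [6] showed that $O(n)$ values suffice, and we claim no improvement of that bound.

In Section 2 we show how to represent the remainder of the series exactly. In Section 3 we prove that
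$$\kappa(x)\le 6\lceil\log m\rceil+6$$
for every integer base of a simple graph with $m\ge2$ edges. We also prove that $\kappa(x)=O(\log(\Delta/\varepsilon))$ for integer $x\in(1-\varepsilon)B(G)$ and $0<\varepsilon\le1/2$, and that no sublinear bound holds when edges have capacities. In Section 4 we construct signatures with $\kappa(\sigma)>(\log n-4)/3$, so the answer to our question is $\Theta(\log n)$. Finally, we show that the signature of a graph with a perfect matching is the arithmetic mean of $4\Delta^2$ greedy bases, while such a mean may need $\sqrt{2\Delta}$ terms.

## 2. GREEDY BASES AND FLOWS

A *flow* $\varphi$ assigns numbers $\varphi(u,v)=-\varphi(v,u)$ to each edge $uv$. Its *boundary* is the vector $\partial\varphi$ with entries $(\partial\varphi)_u=\sum_{v:uv\in E}\varphi(u,v)$. We write $\|\varphi\|$ for the largest absolute value of $\varphi$. Gale's theorem [4] states that, for $c>0$,
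$$cB(G)=\{\partial\varphi:\ \|\varphi\|\le c\}.\tag{1}$$
If $c$ and $x\in cB(G)$ are integer, the flow with boundary $x$ can be chosen integer.

Let $s^\pi$ be the flow that sends one unit along every edge, from its earlier end in $\pi$ to its later end. Then $x^\pi=\partial s^\pi$.

The first inclusion in the following lemma is the graphic case of [1, Cor. 1.3]. We give a proof by flows, since the algorithm uses it.

**Lemma 2.1.** *For every $y\in B(G)$ there is an order $\pi$ such that $2y-x^\pi\in B(G)$ and $y-x^\pi\in B(G)$.*

*Proof.* Write $y=\partial\varphi$ with $\|\varphi\|\le1$. While the arcs with positive flow contain a directed cycle, decrease the flow around it until one arc carries zero. Let $\pi$ be a topological order of the remaining arcs with positive flow. Then $0\le\varphi(u,v)\le1$ for each edge $uv$ with $u$ before $v$. Hence $\|2\varphi-s^\pi\|\le1$ and $\|\varphi-s^\pi\|\le1$, and (1) applies. □

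We truncate the resulting series and keep a small coefficient in reserve for the remainder.

**Lemma 2.2.** *Let $a$ and $L$ be positive integers, and let $x$ be an integer vector in $(1-2^{-a})B(G)$. Then*
$$x=(1-2^{-a})\bar y+2^{-a}\rho,\tag{2}$$
*where $\bar y$ is a convex combination of $L+1$ greedy bases and*
$$\rho\in 2^{-L}\mathbb Z^W\cap 2^{a-L}B(G).\tag{3}$$

*Proof.* Put $y_0=x/(1-2^{-a})$. For $j=1,\dots,L+1$, let $\pi_j$ be the order that Lemma 2.1 gives for $y_{j-1}$, and put $y_j=2y_{j-1}-x^{\pi_j}$. Define
$$\bar y=\sum_{j=1}^{L}2^{-j}x^{\pi_j}+2^{-L}x^{\pi_{L+1}}.$$
Then $\bar y\in2^{-L}\mathbb Z^W$, and
$$y_0-\bar y=2^{-L}(y_L-x^{\pi_{L+1}})\in2^{-L}B(G).$$
Equation (2) holds for
$$\rho=2^ax-(2^a-1)\bar y=(2^a-1)(y_0-\bar y).$$
The first expression shows that $\rho\in2^{-L}\mathbb Z^W$. Since $0\in B(G)$, the second shows that $\rho\in2^{a-L}B(G)$. □

The remainder $\rho$ is small and has a short binary expansion. We shall represent one binary digit of many edge flows by a single order. The other edges cancel because we list blocks of nodes both forwards and backwards. This cancellation comes from McGarvey's construction of majority relations [7].

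**Lemma 2.3.** *Let $F$ be the edge set of a family of node-disjoint stars, each of which is an induced subgraph of $G$. Let $t\ge0$ be an integer, and let $g$ be a flow that vanishes outside $F$ and has values in $2^{-t}\mathbb Z\cap[-1,1]$. Then $\kappa(\partial g)\le t+2$.*

*Proof.* Put $\alpha_j=2^{-j}$ for $1\le j\le t+1$, and $\alpha_{t+2}=2^{-t-1}$. These numbers add up to 1, and every multiple of $2^{-t-1}$ in $[0,1]$ is the sum of some of them. Fix a direction $(u,v)$ for each edge $e\in F$, and choose an index set $J_e$ with
$$\sum_{j\in J_e}\alpha_j=\frac{1+g(u,v)}2 .$$

Let $Q_1,\dots,Q_h$ be the partition of $W$ into the node sets of the stars and the remaining single nodes. The order $\pi_1$ lists these blocks as $Q_1,\dots,Q_h$. Each of $\pi_2,\dots,\pi_{t+2}$ lists them as $Q_h,\dots,Q_1$. Inside the stars, choose $\pi_j$ so that, for each edge $e=(u,v)$, the node $u$ precedes $v$ exactly when $j\in J_e$. This is possible because every orientation of a star is acyclic.

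The flow $\sum_j\alpha_js^{\pi_j}$ agrees with $g$ on $F$. Since the stars are induced, every other edge joins two different blocks. On such an edge the flow is $\pm(\alpha_1-(1-\alpha_1))=0$. Taking boundaries gives $\partial g=\sum_j\alpha_jx^{\pi_j}$. □

**Lemma 2.4.** *Let $W$ be partitioned into sets that induce connected subgraphs. Let $L\ge1$ be an integer, and let $\rho\in2^{-L}\mathbb Z^W$. Suppose that, for every part $Q$, we have $\rho(Q)=0$ and $\rho(S)\le1/2$ for all $S\subseteq Q$. Then $\rho$ is a convex combination of $2(L+1)$ greedy bases.*

*Proof.* Take a depth-first search tree in the subgraph induced by each part. For a node $w$ that is not a root, let $T_w$ consist of $w$ and its descendants, and send the amount $\rho(T_w)$ from $w$ to its parent. This defines a flow $g$ with $\partial g=\rho$. Its values lie in $2^{-L}\mathbb Z\cap[-1/2,1/2]$, because $-\rho(T_w)=\rho(Q\setminus T_w)\le1/2$ for the part $Q$ containing $w$.

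For $i=0,1$, let $F_i$ consist of the tree edges whose parent end has depth congruent to $i$ modulo 2. Let $g_i$ be the restriction of $g$ to $F_i$. Each $F_i$ is a union of node-disjoint stars, formed by a node and its children. Two children of a node in a depth-first search tree are never adjacent, so these stars are induced.

Lemma 2.3 with $t=L-1$ therefore applies to $2g_0$ and to $2g_1$. Since $\rho=\frac12\partial(2g_0)+\frac12\partial(2g_1)$, the lemma follows. □

## 3. AN ALGORITHM FOR DECOMPOSING AN INTEGER BASE

Lemma 2.2 needs slack in every nonempty cut, so the algorithm first removes the cuts that have none. Let $m\ge2$, let $x$ be an integer base, and put $a=\lceil\log m\rceil$ and $L=2a+1$.

**Procedure Decomposition:**

1. Find an integer flow $\varphi$ with $\partial\varphi=x$ and $\|\varphi\|\le1$. Let $D$ be the digraph with an arc $(u,v)$ whenever $uv\in E$ and $\varphi(u,v)\le0$.
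2. Number the strong components $W_1,\dots,W_h$ of $D$ so that no arc goes from $W_i$ to $W_j$ with $i<j$. Obtain $G'$ from $G$ by deleting the edges between different components. Let $x'$ be the boundary of the restriction of $\varphi$ to $G'$.
3. Apply Lemma 2.2 to $x'$ in $G'$, obtaining $\bar y$ and $\rho$.
4. Apply Lemma 2.4 to $\rho$ in $G'$, with the parts $W_1,\dots,W_h$.
5. Rearrange each order from steps 3 and 4 so that it lists $W_1,\dots,W_h$ in turn, keeping its order inside each $W_i$. Return these orders with the coefficients obtained from (2).

**Theorem 3.1.** *Let $G$ be a simple graph with $m\ge2$ edges. Every integer base $x\in B(G)$ satisfies*
$$\kappa(x)\le6\lceil\log m\rceil+6.$$
*Procedure Decomposition finds such a representation in polynomial time.*

*Proof.* Let $\delta'(S)$ denote the cut of $S$ in $G'$. If $\delta'(S)=\emptyset$, then $x'(S)=0$. Otherwise $S$ splits some $W_i$, so an arc of $D$ inside $W_i$ leaves $S$. The corresponding edge carries at most zero out of $S$, and every other edge carries at most one unit. Since $|\delta'(S)|\le m\le2^a$, we get
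$$x'(S)\le|\delta'(S)|-1\le(1-2^{-a})|\delta'(S)|.$$
Thus $x'$ is an integer vector in $(1-2^{-a})B(G')$, and step 3 is valid.

The sets $W_i$ are the connected components of $G'$. By (3), we have $\rho(W_i)=0$ for all $i$, and $\rho(S)\le2^{a-L}m\le1/2$ for all $S$. Hence step 4 is valid. By (2), $x'$ is a convex combination of
$$(L+1)+2(L+1)=6a+6$$
greedy bases of $G'$.

Step 5 does not change the direction of any edge of $G'$ in any order. Consider a deleted edge $uv$ with $u\in W_i$, $v\in W_j$ and $i<j$. All the new orders put $u$ before $v$. Also $\varphi(u,v)=1$, since $(u,v)$ is not an arc of $D$. So the deleted edges contribute exactly $x-x'$ to each new greedy base, and the returned combination equals $x$.

For the running time, one maximum flow computation gives $\varphi$. A second one, with capacities $2^a-1$, gives after scaling a flow with boundary $y_0=2^ax'/(2^a-1)$. The proof of Lemma 2.1 then supplies the flows for $y_1,y_2,\dots$, and all their values are multiples of $1/(2^a-1)$ in $[-1,1]$. Each of the $L+1$ flows can be made acyclic in $O((n+m)\log n)$ time [11]. The other steps take linear time per order. Thus the procedure uses two maximum flow computations and $O((n+m)\log^2n)$ further operations. □

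If $o$ is the outdegree vector of an orientation and $d$ is the degree vector, then $2o-d$ is an integer base. This gives the following form of the theorem.

**Corollary 3.2.** *The outdegree vector of any orientation of a simple graph with $m\ge2$ edges is a convex combination of the outdegree vectors of at most $6\lceil\log m\rceil+6$ acyclic orientations.*

The number of edges enters Theorem 3.1 twice: through the slack of the cuts, and through the flow on the spanning trees. The second dependence can be removed by routing the remainder locally.

**Theorem 3.3.** *Let $G$ be a simple graph with maximum degree $\Delta\ge1$, and let $0<\varepsilon\le1/2$. Every integer vector $x\in(1-\varepsilon)B(G)$ satisfies*
$$\kappa(x)\le13\big(\lceil\log(1/\varepsilon)\rceil+\lceil\log\Delta\rceil+5\big).$$

*Proof.* Apply Lemma 2.2 with $a=\lceil\log(1/\varepsilon)\rceil$ and $L=a+\lceil\log\Delta\rceil+4$. By (3) and the integer version of (1), we have $\rho=\partial g$, where $g$ has values in $2^{-L}\mathbb Z$ and $\|g\|\le2^{a-L}\le1/(16\Delta)$. The total outflow and the total inflow of each node are thus at most $1/16$.

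Form a bipartite graph $H$ with two copies $w^+,w^-$ of each node, and an edge $u^+v^-$ of value $g(u,v)$ whenever $g(u,v)>0$. If $H$ has a cycle, increase and decrease the values alternately around it, by a common amount, until one of them becomes zero. Delete the edges of value zero. This preserves every outflow and inflow, and the values stay in $2^{-L}\mathbb Z$. So we may assume that $H$ is a forest. Choose a root in each of its trees.

The *out-star* of $w$ consists of the arcs $(w,z)$ such that $z^-$ is a child of $w^+$. The *in-star* of $w$ consists of the arcs $(z,w)$ such that $z^+$ is a child of $w^-$. These stars partition the arcs with positive flow, and each carries a total flow of at most $1/16$.

A node is a leaf of at most one out-star. Two out-stars can therefore meet only if the center of one is a leaf of the other. Their intersection graph has an orientation with all outdegrees at most one, so it is 3-colorable. The same holds for the in-stars. Hence $g=g_1+\dots+g_6$, where each $g_i$ is carried by node-disjoint stars.

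Put $\lambda_1=\lambda_2=1/4$ and $\lambda_3=\dots=\lambda_6=1/8$, and let $\rho_i=\partial g_i/\lambda_i$. Then $\rho=\sum_i\lambda_i\rho_i$ and $\rho_i\in2^{-L}\mathbb Z^W$. For each $i$, partition $W$ into the node sets of the stars of $g_i$ and single nodes. The vector $\rho_i$ sums to zero on each part, and to at most $8/16$ on each subset of a part. By Lemma 2.4, $\kappa(\rho_i)\le2(L+1)$. Together with $\bar y$, this gives $13(L+1)$ greedy bases. □

The theorem of [1] holds for all zonotopes, and so for cut functions with edge capacities. Theorem 3.1 does not extend to them, even when the capacities are small integers.

**Proposition 3.4.** *For every $n\ge3$ there is a star with $n$ nodes and integer capacities of size $O(n\log n)$ whose cut function has an integer base that needs at least $(n-1)/2$ greedy bases.*

*Proof.* Let $N=n-1$. Give the edges distinct prime capacities $c_1,\dots,c_N\ge N$, chosen among the first $2N$ primes. A greedy base has value $c_j$ at leaf $j$ if this leaf precedes the center, and $-c_j$ otherwise. Consider the integer base with value $2-c_j$ at leaf $j$ for every $j$. In a representation with coefficients $\alpha_1,\dots,\alpha_k$, the orders that put leaf $j$ before the center have total coefficient $1/c_j$.

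For $h\in\{0,\dots,N-1\}^N$, the number $\sum_jh_j/c_j$ is therefore of the form $\sum_it_i\alpha_i$ with integers $0\le t_i<N^2$. These $N^N$ numbers are distinct, because equality for $h$ and $h'$ forces $c_j$ to divide $h_j-h'_j$ for each $j$. Hence $N^N\le N^{2k}$. □

## 4. THE SIGNATURE OF A BIPARTITE GRAPH

From now on, $G$ is a bipartite graph with classes $U,V$ that has a perfect matching. For an order $\pi$, let $R(\pi)$ be the set of edges whose end in $U$ precedes their end in $V$. Let $r_\pi(w)$ be the number of edges of $R(\pi)$ at $w$. Then
$$x^\pi_u=2r_\pi(u)-d_u\quad(u\in U),\qquad x^\pi_v=d_v-2r_\pi(v)\quad(v\in V).$$
Consequently, for positive numbers $\alpha_1,\dots,\alpha_k$ with sum 1, the equation $\sigma=\sum_i\alpha_ix^{\pi_i}$ is equivalent to
$$\sum_{i=1}^k\alpha_i\,r_{\pi_i}(w)=\frac12,\qquad w\in U\cup V.\tag{4}$$

The next lemma shows that a copy of $K_{d,d}$ gains little from coefficients that are far from $1/d$. Put $\mu(t)=\min\{t,1/t\}$.

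**Lemma 4.1.** *Suppose that (4) holds, and that $G$ contains a copy $K$ of $K_{d,d}$ in which at least $h$ nodes of $U$ have no neighbor outside $K$. Then*
$$\sum_{i=1}^k\mu(2d\alpha_i)\ge\frac hd.$$

*Proof.* Let $R_i$ be the set of edges of $K$ in $R(\pi_i)$. By (4), every degree in $R_i$ is at most $\min\{d,1/(2\alpha_i)\}$.

Among the nodes of $K$, let $u^*$ be the first node of $U$ in $\pi_i$, and let $v^*$ be the last node of $V$. If $uv\in R_i$, then both $uv^*$ and $u^*v$ belong to $R_i$. So $|R_i|$ is at most the product of the degrees of $u^*$ and $v^*$ in $R_i$. Summing (4) over the $h$ given nodes, we obtain
$$\frac h2\le\sum_i\alpha_i|R_i|\le\sum_i\min\Big\{\alpha_id^2,\frac1{4\alpha_i}\Big\}=\frac d2\sum_i\mu(2d\alpha_i).\qquad\square$$

**Theorem 4.2.** *Let $n\ge4$ be even. Every simple bipartite graph with $n$ nodes and a perfect matching satisfies $\kappa(\sigma)\le12\log n+6$. There is a Hamiltonian bipartite graph with $n$ nodes for which*
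$$\kappa(\sigma)>\frac{\log n-4}{3}.$$

*Proof.* The upper bound follows from Theorem 3.1, since $\sigma$ is an integer base and $2\le m\le n^2/4$.

For the lower bound, put $q=\lfloor\log(n+4)\rfloor-2$. On a cycle with $n$ nodes, choose node-disjoint paths with $2d$ nodes for $d=2,4,\dots,2^q$. They fit because together they have $2^{q+2}-4\le n$ nodes. Add edges to turn each path into a copy of $K_{d,d}$, keeping the color classes of the cycle.

In each copy, at most one node of $U$ has a neighbor outside the copy. For any solution of (4), Lemma 4.1 gives
$$q-1<\sum_{j=1}^q(1-2^{-j})\le\sum_{i=1}^k\sum_{j=1}^q\mu(2^{j+1}\alpha_i).\tag{5}$$
Fix $i$, and let $s$ be the number of the form $2^j\alpha_i$, $j\in\mathbb Z$, that lies in $(1/2,1]$. Summing two geometric series gives
$$\sum_{j\in\mathbb Z}\mu(2^j\alpha_i)=2s+\frac1s\le3.$$
By (5), $3k>q-1>\log n-4$. □

Recall that a fractional perfect matching is a vector $z\ge0$ on the edges with $z(\delta(w))=1$ for every node $w$.

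**Corollary 4.3.** *Let $0<\varepsilon\le1/4$. If a simple bipartite graph has a fractional perfect matching with $z_e\ge\varepsilon$ on every edge, then $\kappa(\sigma)\le26\lceil\log(1/\varepsilon)\rceil+65$. For some such graph, $\kappa(\sigma)>(\log(1/\varepsilon)-3)/3$.*

*Proof.* Sending $1-z_e$ from $V$ to $U$ along each edge $e$ gives a flow with boundary $\sigma$. Hence $\sigma\in(1-\varepsilon)B(G)$. Also $\Delta\le1/\varepsilon$, and Theorem 3.3 gives the upper bound.

For the lower bound, take the graph of Theorem 4.2 with $q=\lfloor\log(1/\varepsilon)\rfloor-1$ and $n=2^{q+2}-4$. One fractional perfect matching has value $1/2$ on the cycle, and another has value $1/d$ on each copy of $K_{d,d}$. Their mean is at least $2^{-q-1}\ge\varepsilon$ on every edge. We showed above that $\kappa(\sigma)>(q-1)/3$. □

The coefficients in these short representations have very different sizes. If they must all be equal, the worst-case number of terms lies between two powers of $\Delta$. The upper bound also shows that $\kappa(\sigma)$ is bounded on graphs of bounded degree.

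**Theorem 4.4.** *The signature of a simple bipartite graph with a perfect matching and maximum degree $\Delta\ge1$ is the arithmetic mean of $4\Delta^2$ greedy bases, with repetitions allowed. For $K_{\Delta,\Delta}$, every arithmetic mean of greedy bases that equals $\sigma$ has at least $\sqrt{2\Delta}$ terms.*

*Proof.* The lower bound is Lemma 4.1 with $h=d=\Delta$ and $\alpha_i=1/k$, which gives $1\le k^2/(2\Delta)$.

For the upper bound, put $N=2\Delta^2$. By (4), it suffices to find $2N$ orders with $\sum_ir_{\pi_i}(w)=N$ for every $w$. Let $z$ minimize $\frac12\sum_ez_e^2$ subject to $z\ge0$ and $z(\delta(w))=N$ for all $w$. This problem is feasible because $G$ has a perfect matching. The optimality conditions give numbers $p_w$ such that $z_{uv}=(p_u-p_v)^+$ for each edge $uv$ with $u\in U$ and $v\in V$.

Put $a_u=\lfloor p_u\rfloor$ for $u\in U$ and $a_v=\lceil p_v\rceil$ for $v\in V$, and let $z'_{uv}=(a_u-a_v)^+$. Then $z'$ is integer, and $z_e-2\le z'_e\le z_e\le N$.

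For $j=0,\dots,N-1$, order the nodes by nonincreasing value of $\lfloor(a_w+j)/N\rfloor$, with nodes of $V$ first in case of ties. If $a_u\le a_v$, none of these orders puts $u$ before $v$. If $a_u>a_v$ for an edge $uv$, the two floors differ by 0 or 1 for each $j$, and these differences add up to $a_u-a_v$. So each edge $e$ belongs to $R(\pi)$ for exactly $z'_e$ of the $N$ orders.

The vector $z-z'$ is nonnegative, and its sums at the nodes are integers not exceeding $2\Delta$. By total unimodularity, there is a nonnegative integer vector $z''$ on $E$ with the same sums. By König's edge-coloring theorem, $z''$ is the sum of the incidence vectors of $2\Delta$ matchings, some possibly empty. It remains to split each such matching $M$ into $\Delta$ sets of the form $R(\pi)$.

Form a digraph on $M$ with an arc from $uv$ to another edge $u'v'$ whenever $v$ is adjacent to $u'$. Its outdegrees are at most $\Delta-1$. We partition it into $\Delta$ acyclic sets by the standard greedy argument for digraph coloring (*cf.* [9]). Color its elements one at a time, avoiding the colors of the out-neighbors that are already colored. No directed cycle is monochromatic, because its last colored element differs from its successor.

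For a color class $R$, direct the edges of $R$ from $U$ to $V$ and all other edges of $G$ from $V$ to $U$. A directed cycle would give a monochromatic cycle in the digraph on $M$. So this orientation has a topological order $\pi$, and $R(\pi)=R$. In this way we obtain $2\Delta^2=N$ further orders. All $2N$ orders together satisfy $\sum_ir_{\pi_i}(w)=(z'+z'')(\delta(w))=N$. □

To conclude, the worst case of $\kappa(\sigma)$ is $\Theta(\log n)$ in terms of the number of nodes, and $\Theta(\log(1/\varepsilon))$ in the setting of Corollary 4.3. In terms of the maximum degree alone, our results place it between $\Omega(\log\Delta)$ and $4\Delta^2$. We do not know whether $O(\log\Delta)$ greedy bases always suffice.
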